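\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\Si}{\mathbin{\mathsf{S}}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\var}{\mathbf{var}}
\newcommand{\rep}{\mathbf{rep}}
\newcommand{\mods}[1]{[\![#1]\!]}
\newcommand{\lab}[2]{\langle #1\rangle_{#2}}
\newcommand{\exend}{\hfill$\lozenge$}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{\textsc{On the Cost of Relaxing Metric Information\\ in Temporal Logic}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
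Consider a formula of discrete-time metric temporal logic, with past operators, $n$ subformulas, and largest distance $d$.
Assume that the letters under its long-range operators change at most $v\le d$ times every $d$ steps.
This paper translates the formula into a qualitative LTL formula of size $O(nv(n+\log(2d/v)))$ that has the same models, up to stuttering and auxiliary letters.
The dependence on $v$ and $d$ is optimal among translations that preserve models in this sense.
The result corrects and extends a theorem of Furia and Spoletini, which asserts that LTL has an equi-satisfiable translation of size independent of $d$.
Their construction is shown to be incorrect, and their statement to be equivalent to a complexity collapse that contradicts the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction and motivation}
A specification that mixes milliseconds and days contains very large time distances.
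Writing them with the \emph{next} operator of linear temporal logic (LTL) makes the specification huge.
Writing them in binary, as in metric temporal logic (MTL), makes satisfiability EXPSPACE-complete \cite{AH93}.
Yet the events that are days apart are usually rare.
How much of the metric information must be kept when their \emph{variability} is bounded, that is, when they cause at most $v$ changes every $k$ steps?

Furia and Spoletini \cite{FS11} raised this question for LTL, with $k$ equal to the largest distance $d$ in the formula.
Their main theorem states that one can compute, in polynomial time, a \emph{qualitative} (next-free) formula that is satisfiable iff the given formula has a model of bounded variability, and whose size does not depend on $d$.
Their construction, however, maps a satisfiable and an unsatisfiable formula to the same output (Example~\ref{ex:counter}).

The present paper determines what can be achieved.
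Its main result (Theorem~\ref{th:main}) translates an MTL formula with $n$ subformulas, over words with variability bounded by $v/k$ where $v\le k$, into a qualitative formula of size
\[
O\big(rv\,(n+\log(2k/v))+n\log(2nk)\big).
\]
Here $r$ counts the windows of length $k$ that nested metric operators can span; $r\le n$ if $k\ge d$.
The theorem goes beyond the setting of \cite{FS11} in four respects.
\begin{itemize}
\item It covers all of discrete-time MTL, with past operators, arbitrary intervals, binary constants, and shared subformulas, and any window length $k$.
\item It bounds the variability only of the letters under long-range operators. All other letters, and all compound subformulas, may change at every step. In \cite{FS11} the bound applies to all letters, including auxiliary ones that name subformulas.
\item It preserves the whole set of models up to stuttering, and hence all qualitative consequences, in addition to satisfiability.
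\item With $\log(2k)$ in place of $\log(2k/v)$, it also covers words in which entire subwords are repeated.
\end{itemize}
As a consequence, satisfiability and model checking over these words are PSPACE-complete if $v$ and $\lceil d/k\rceil$ are given in unary (Corollary~\ref{cor:pspace}).
Repeated subwords and model checking are the two theoretical directions listed as future work in \cite{FS11}.

The size of the translation is not independent of the distances, and two further results explain why.
First, among translations that preserve models up to stuttering, the bound above is optimal up to a constant factor when $v\ge18$ and $n=O(rv)$ (Theorem~\ref{th:lower}).
This holds unconditionally.
Second, for translations that preserve only satisfiability, the statement of \cite{FS11} holds \emph{if and only if} nondeterministic linear space can be simulated in deterministic time $2^{O(N^{1-\delta})}$ for some $\delta>0$ (Theorem~\ref{th:equiv}).
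Under the Exponential Time Hypothesis (ETH), the statement is therefore false, and remains false if a factor $(\log d)^{1-\varepsilon}$ is allowed in the size.

\paragraph{Outline.}
Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:local} describes models by local conditions.
Section~\ref{sec:gen} encodes space-bounded computations in qualitative LTL.
Section~\ref{sec:main} proves the main result, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} lists open problems.

\subsection{Related work}
The closest work is \cite{FS11}.
Its approach was carried over to B\"uchi automata in \cite{FS12}, and its main statement is recalled in \cite{FS17}; I know of no published correction.
Over dense time, bounded variability was used by Wilke \cite{Wil94} and by Furia and Rossi \cite{FR08}, who proved that it makes MTL satisfiability EXPSPACE-complete.
Lutz, Walther, and Wolter \cite{LWW05} obtain PSPACE with binary constants by restricting the operators instead of the models.

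Several techniques below come from the literature.
Ni\v{c}kovi\'c and Piterman \cite{NP10} translate MTL into timed automata, under bounded variability, by separating the monitoring of the input from discrete predictions about the future.
Ho, Ouaknine, and Worrell \cite{HOW14} separate bounded from unbounded operators for monitoring.
The guides of Section~\ref{sec:guides} are a variant of this idea.
Evaluating a formula in small space on one given compressed word is studied in \cite{MS03,FLQ14}; here the word is infinite and has to be guessed.

The labellings of Section~\ref{sec:local} are the usual tableau conditions \cite{SC85,LPZ85}.
Section~\ref{sec:gen} combines the encoding of Turing machines of Sistla and Clarke \cite{SC85} with the elimination of \emph{next} by an alternating letter, as in \cite[Section~4]{FS11} (see also \cite{Ete00}).
Copying counters by exact distances goes back to Alur and Henzinger \cite{AH93}, and coding stacks by counters to Minsky \cite{Min67}.
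Subword stuttering is due to Ku\v{c}era and Strej\v{c}ek \cite{KS05}; it is modeled here by Lempel--Ziv factorizations \cite{ZL77}.

\section{Definitions}\label{sec:def}
Logarithms are in base $2$, and $[a..b]$ is the set of integers $i$ with $a\le i\le b$.

\subsection{MTL formulas}
\paragraph{Syntax.}
With $p$ ranging over propositional letters and $a\le b$ over $\nat$, MTL formulas are given by
\[
\phi::=\top\mid p\mid\neg\phi\mid\phi\wedge\phi\mid\phi\U\phi\mid\phi\Si\phi\mid\phi\U_{[a..b]}\phi\mid\phi\Si_{[a..b]}\phi .
\]
The last two operators are \emph{bounded}.
Besides the Boolean abbreviations, write $\F\alpha$ for $\top\U\alpha$, $\G\alpha$ for $\neg\F\neg\alpha$, $\X^a\alpha$ for $\top\U_{[a..a]}\alpha$, $\X$ for $\X^1$, and $\Y\alpha$ for $\top\Si_{[1..1]}\alpha$.
Infinite intervals are definable: $\alpha\U_{[a..\infty)}\beta$ is $\alpha\U_{[a..a]}(\alpha\U\beta)$, and likewise for $\Si$.
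An \emph{LTL formula} has no temporal operators other than $\U$ and the $\X^a$.
A \emph{qualitative formula} has none other than $\U$.

\paragraph{Semantics.}
Let $P$ be the set of letters of $\phi$.
A \emph{word} is a map $w:\nat\to2^P$, and $w|_R$ is its projection on $R\subseteq P$.
Letters and Boolean connectives have their usual meaning, and:
\begin{itemize}
\item $w,i\models\alpha\U_{[a..b]}\beta$ iff, for some $j$ with $j-i\in[a..b]$, $\beta$ holds at $j$ and $\alpha$ holds throughout $[i..j-1]$;
\item $w,i\models\alpha\Si_{[a..b]}\beta$ iff, for some $j\ge0$ with $i-j\in[a..b]$, $\beta$ holds at $j$ and $\alpha$ holds throughout $[j+1..i]$.
\end{itemize}
For $\U$ and $\Si$, replace $[a..b]$ by $\nat$.
The set of \emph{models} of $\phi$ is $\mods{\phi}=\{w\mid w,0\models\phi\}$.

\paragraph{Size and reach.}
The size $|\phi|$ is the number of nodes of the syntax tree, where a bounded operator is one node whatever its constants.
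For LTL, with every chain of \emph{next} operators grouped into one $\X^a$, this is within a constant factor of the sum of the distance-independent size parameters of \cite{FS11}.
Throughout, $n\le|\phi|$ is the number of distinct subformulas of $\phi$, and $d$ is the maximum of $1$ and its constants.

Given $k\ge1$, give weight $\lceil b/k\rceil$ to every operator with interval $[a..b]$ and weight $0$ to the other nodes.
Let $r(\psi)$ be the largest total weight of a branch of $\psi$.
The \emph{reach} of $\phi$ is $r=\max(1,r(\phi))$.
Then $d\le rk$ and $r\le n\lceil d/k\rceil$.

\begin{proposition}[\cite{SC85}]\label{pr:sc}
Satisfiability of a qualitative formula $\xi$ is PSPACE-complete.
It is decidable in deterministic time $2^{O(|\xi|)}$, and also in nondeterministic space linear in the length of the input.
\end{proposition}

\subsection{Stuttering}
A \emph{stretching} of a word repeats each position a finite positive number of times.
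Two words are \emph{stutter-equivalent} if they are stretchings of a common word.
Qualitative formulas do not distinguish such words \cite{Lam83}.

Let $W$ be a set of words over $P$.
A qualitative formula $\xi$, possibly with further letters, \emph{represents} $W$ if $W$ and $\{x|_P\mid x\in\mods{\xi}\}$ meet the same stutter-equivalence classes.
In that case, for every qualitative $\psi$ over $P$, the formula $\xi\wedge\psi$ is satisfiable iff $\psi$ has a model in $W$.
In particular, $\xi$ is satisfiable iff $W\neq\emptyset$.

\subsection{Variability}
A position $i$ is a \emph{change} of $w$ if $w(i)\ne w(i+1)$.
A \emph{window} of $w$ is a factor $w(i)\cdots w(i+k)$.
For $R\subseteq P$ and $v,k\ge1$, define two sets of words.
\begin{itemize}
\item $w\in\var(R,v/k)$ iff any $k$ consecutive positions include at most $v$ changes of $w|_R$. Equivalently, every window of $w|_R$ consists of at most $v+1$ constant runs.\footnote{In \cite{FS11} the positions of a constant tail are counted as well. For $v<k$, this convention is obtained by conjoining $\G\F\bigvee_{p\in R}(p\Leftrightarrow\X\neg p)$ to $\phi$. It does not affect the counterexample or the lower bounds, whose models change infinitely often.}
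\item $w\in\rep(R,v/k)$ iff every window of $w|_R$ can be cut into at most $v$ \emph{phrases}. A phrase is a single symbol, or a copy of a factor that starts strictly earlier in the window and may overlap the phrase.
\end{itemize}
Any number of further consecutive repetitions of a subword costs one phrase.
In particular, $\var(R,v/k)\subseteq\rep(R,(2v+2)/k)$.

A subformula is \emph{long} if its top operator is bounded and is neither $\X$ nor $\Y$.
A \emph{slow set} for $\phi$ is any $R\subseteq P$ that contains all letters of all long subformulas.
Given $R$, a subformula is \emph{slow} if all its letters are in $R$.

\begin{example}[Maintenance]\label{ex:run}
Let the time unit be a millisecond and let $D=86\,400\,000$ be a day.
The formula
\[
\G(\mathit{fault}\Rightarrow\X^{D}\mathit{check})\ \wedge\
\G(\mathit{check}\Rightarrow\top\Si_{[0..D]}\mathit{fault})\ \wedge\
\G(\mathit{req}\wedge\neg\mathit{fault}\Rightarrow\X\,\mathit{ack})
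\]
has the slow set $R=\{\mathit{fault},\mathit{check}\}$, and reach $1$ for $k=D$.
In $\var(R,20/D)$, faults and checks are rare, while requests may come and go every millisecond.\exend
\end{example}

\section{Local descriptions of models}\label{sec:local}
This section gives two finite descriptions: of the truth values at a position, and of the contents of a window.

\subsection{Labellings}
A \emph{labelling} of $\phi$ assigns a bit $\lab{\psi}{i}$ to every subformula $\psi$ and position $i$.
By convention, $\lab{\psi}{-1}=0$.
The bits of the letters define the \emph{word of the labelling}.
A labelling is \emph{consistent} if the following hold for all subformulas of the indicated forms and all $i\in\nat$.
\begin{itemize}
\item[(L1)] $\lab{\top}{i}=1$, $\lab{\neg\alpha}{i}=\neg\lab{\alpha}{i}$, and $\lab{\alpha\wedge\beta}{i}=\lab{\alpha}{i}\wedge\lab{\beta}{i}$.
\item[(L2)] $\lab{\X\alpha}{i}=\lab{\alpha}{i+1}$ and $\lab{\alpha\U\beta}{i}=\lab{\beta}{i}\vee(\lab{\alpha}{i}\wedge\lab{\alpha\U\beta}{i+1})$. The same holds for $\Y$ and $\Si$ with $i-1$ in place of $i+1$.
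\item[(L3)] Infinitely many positions $j$ \emph{fulfil} $\alpha\U\beta$, meaning that $\lab{\alpha\U\beta}{j}=0$ or $\lab{\beta}{j}=1$.
\item[(L4)] The bits of a long subformula are obtained from the bits of its arguments by the semantic clause of its top operator.
\end{itemize}

\begin{lemma}\label{lem:label}
A labelling is consistent iff its bits are the truth values of the subformulas on its word.
\end{lemma}
\begin{proof}
Truth values satisfy (L1), (L2), and (L4) by the semantics.
They satisfy (L3) because, if $\alpha\U\beta$ holds almost everywhere, then $\beta$ holds infinitely often.

The converse is by induction on subformulas.
The case of $\Si$ follows from (L2) by induction on the position, and the only other nontrivial case is $\theta=\alpha\U\beta$.
If $\theta$ holds at $i$ with witness $j$, then (L2) propagates the bit $1$ from $j$ back to $i$.
If $\lab{\theta}{i}=1$, then (L2) forces the bits of $\theta$ and $\alpha$ to be $1$ from $i$ on, for as long as $\beta$ is false.
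By (L3), $\beta$ eventually holds, so $\theta$ holds at $i$.
\end{proof}

\begin{lemma}\label{lem:pump}
If a qualitative formula $\xi$ has a model in which a letter $e$ holds somewhere, then it has one in which $e$ holds at a position smaller than $2^{|\xi|}$.
\end{lemma}
\begin{proof}
Choose a model and a position $J$ where $e$ holds, with $J$ minimal.
Suppose that two positions $i<j\le J$ satisfy the same subformulas of $\xi$.
Deleting $[i..j-1]$ preserves (L1)--(L3) and the bits at position $0$.
By Lemma~\ref{lem:label} this gives a model with a smaller $J$, a contradiction.
Hence $J+1\le2^{|\xi|}$.
\end{proof}

\subsection{Codes for windows}
Let $v\le k$, and let $W$ be $\var(R,v/k)$ or $\rep(R,v/k)$.
Put
\begin{equation}\label{eq:lambda}
\lambda=\begin{cases}\log(2k/v)&\text{for }\var,\\ \log(2k)&\text{for }\rep,\end{cases}
\qquad\qquad B=v(|R|+\lambda).
\end{equation}
Call a sequence of $k+1$ subsets of $R$ \emph{admissible} if it satisfies the condition that $W$ places on windows.

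\begin{lemma}\label{lem:code}
The admissible sequences are exactly those described by \emph{codes} of length $O(B)$, in a format for which space $O(B)$ suffices to check that a string is a code and to compute the symbol at a given offset.
\end{lemma}
\begin{proof}
Note first that $\log(2k)\le\log v+\lambda=O(B)$, so a constant number of offsets fit in the available space.

For $\var$, list at most $v+1$ runs, each as a symbol and a binary length, where the lengths sum to $k+1$.
Padding the list of lengths with ones gives $v+1$ numbers of sum at most $3k$.
By concavity, their logarithms sum to at most $(v+1)\log(3k/(v+1))=O(v\lambda)$.
A symbol is found by adding up lengths.

For $\rep$, list the phrases, each as a symbol or as a starting offset and a length.
To decode an offset, find its phrase.
If the phrase is a copy, replace the offset by the corresponding, strictly smaller, offset in the source and repeat.
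\end{proof}

\section{Reducing computations to qualitative LTL}\label{sec:gen}
A \emph{generator} is a nondeterministic one-tape Turing machine in which some states are \emph{emitting} and some are \emph{accepting}.
Let $P=\{p_1,\ldots,p_{|P|}\}$.
The generator runs on an input $x$ within $Z\ge\max(|x|,|P|)$ tape cells.
In an emitting state it emits the set of all $p_j$ such that cell $j$ holds the symbol $1$.
An infinite computation is \emph{successful} if both emitting and accepting states recur infinitely often.

\begin{theorem}\label{th:gen}
Fix a generator.
From $x$, $Z$, and $P$ one can build, in time polynomial in $Z$, a qualitative formula of size $O(Z)$ that represents the set of words emitted by the successful computations.
\end{theorem}

\paragraph{Informal presentation.}
One position encodes one configuration.
The letters in $P$ keep their values between emissions, so internal steps look like stuttering.
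An alternating letter then takes over the role of $\X$.

\paragraph{Formal presentation.}
Introduce a letter $z_\tau$ for each transition rule $\tau$.
Introduce a letter $z_{j,\gamma}$ for each cell $j$ and each content $\gamma$, which is a tape symbol, paired with a state if the cell is scanned.
Let $\mathit{em}$ and $\mathit{acc}$ be the disjunctions of the $z_\tau$ whose source state is emitting and accepting, respectively.
Let $\iota$ be the conjunction of the $z_{j,\gamma}$ that describe the initial configuration.
Let $\Lambda$ be the conjunction of the following constraints.
\begin{enumerate}
\item Exactly one $z_\tau$ holds and, for each $j$, exactly one $z_{j,\gamma}$ holds.
\item For each $j$: if cell $j$ is scanned, the chosen rule applies to it and keeps the head within the $Z$ cells.
\item For each $j$, rule, and contents of cells $j-1,j,j+1$: these imply $\X z_{j,\gamma'}$, where $\gamma'$ is the resulting content of cell $j$.
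\item For each $p_j$: $\mathit{em}\Rightarrow(p_j\Leftrightarrow\text{cell $j$ holds }1)$ and $\neg\mathit{em}\Rightarrow(p_j\Leftrightarrow\X p_j)$.
\end{enumerate}
Put $\chi=\iota\wedge\G\Lambda\wedge\G\F\mathit{em}\wedge\G\F\mathit{acc}$.
With a fresh letter $s$, let $\chi'$ result from $\chi$ by replacing each $\X z$, where $z$ is always a single letter, by
\begin{equation}\label{eq:next}
\big(s\wedge(s\U(\neg s\wedge z))\big)\ \vee\ \big(\neg s\wedge(\neg s\U(s\wedge z))\big).
\end{equation}
Finally, with $\ell$ ranging over the letters of $\chi$ and their negations, let
\[
\xi=\chi'\wedge\G\F s\wedge\G\F\neg s\wedge\bigwedge_{\sigma\in\{s,\neg s\}}\bigwedge_{\ell}\G\big(\sigma\wedge\ell\Rightarrow\ell\U\neg\sigma\big).
\]

\begin{proof}[Proof of Theorem~\ref{th:gen}]
Since the generator is fixed, $\Lambda$ has $O(Z)$ conjuncts of constant size.
Thus $|\xi|=O(Z)$.
By constraints 1--3, the models of $\chi$ encode exactly the successful computations.
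By constraint 4, the letters in $P$ show at each position the next set to be emitted.
Their projection is therefore a stretching of the emitted word.

Call a maximal interval on which $s$ is constant a \emph{phase}.
The conjuncts of $\xi$ after $\chi'$ say exactly that every phase is finite and that every letter is constant on every phase.
On such a word, (\ref{eq:next}) holds iff $z$ holds in the following phase.
Hence the models of $\xi$ are exactly the stretchings of the models of $\chi$, with $s$ alternating from one original position to the next.
\end{proof}

\section{MTL with bounded variability}\label{sec:main}
This section builds a generator for the models of $\phi$ in $W$.
The generator cannot afford to record where each subformula changes.

\begin{example}
Let $\psi_0=p$ and $\psi_{j+1}=\psi_j\vee\X^{2^{j+1}}\psi_j$, so that $\psi_h$ has $O(h)$ subformulas.
If $p$ holds at a single position $i\ge2^{h+1}$, then $\psi_h$ holds at the $2^h$ isolated positions $i,i-2,\ldots,i-2^{h+1}+2$.\exend
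\end{example}

Section~\ref{sec:guides} shows how to recompute such values from a few stored bits, and Section~\ref{sec:relax} assembles the generator.

\subsection{Guided evaluation}\label{sec:guides}
Split $\nat$ into \emph{blocks} $I_m=[mk..(m+1)k-1]$.
A \emph{guide} $g$ gives a bit $g_\theta(m)$ for each block $I_m$ and each slow subformula $\theta$ of the form $\alpha\U\beta$ or $\alpha\Si\beta$.
Given a word $u$ over $R$ and a guide $g$, define a relation $i\Vdash\psi$ for slow $\psi$.
It follows the clauses of $\models$, except for the two unbounded operators.
For $i\in I_m$:
\begin{itemize}
\item $i\Vdash\theta$, for $\theta=\alpha\U\beta$, iff either some $j\in I_m$ with $j\ge i$ has $j\Vdash\beta$ and $\Vdash\alpha$ throughout $[i..j-1]$, or $g_\theta(m)=1$ and $\Vdash\alpha$ throughout $[i..(m+1)k-1]$;
\item $i\Vdash\theta$, for $\theta=\alpha\Si\beta$, iff either some $j\in I_m$ with $j\le i$ has $j\Vdash\beta$ and $\Vdash\alpha$ throughout $[j+1..i]$, or $g_\theta(m)=1$ and $\Vdash\alpha$ throughout $[mk..i]$.
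\end{itemize}
A \emph{record} of block $I_m$ consists of the bits $g_\theta(m)$ and of a code whose first $k$ symbols are the values of $u$ on $I_m$.
It has length $O(B+n)$.
Blocks of negative index have a special void record.

\begin{lemma}\label{lem:exact}
For every $u$ there is a guide for which $\Vdash$ coincides with $\models$ on all slow subformulas.
\end{lemma}
\begin{proof}
For an \emph{until} formula $\theta$, let $g_\theta(m)$ be its truth value at $(m+1)k$.
For a \emph{since} formula, take its truth value at $mk-1$, or $0$ if $m=0$.
Argue by induction on subformulas.
In each of the two modified clauses, the first alternative says that a witness exists inside $I_m$, and the second that one exists outside.
\end{proof}

\begin{lemma}\label{lem:eval}
Let $i\in I_m$ and let $\psi$ be slow.
Given $\phi$, $k$, the offset $i-mk$, and records of the blocks $I_{m-r},\ldots,I_{m+r}$, one can decide $i\Vdash\psi$ deterministically in additional space $O(B+n\log(2nrk))$.
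\end{lemma}
\begin{proof}
Evaluate the clauses recursively, without keeping intermediate results.
A temporal operator scans the candidate witnesses in order of distance from the current position.
It succeeds at the first candidate within its interval where the right argument holds.
It fails earlier if the left argument is false at a scanned position.
An unbounded operator that reaches the end of its block returns the guide bit.
A bounded operator fails when it exhausts its interval or reaches a void block.

Boolean and unbounded operators make calls only within the current block.
An operator with interval $[a..b]$ makes calls at most $\lceil b/k\rceil$ blocks away.
Hence all calls stay within $r(\psi)\le r$ blocks of $I_m$.
The recursion has depth at most $n$.
Each level stores a subformula and a constant number of positions relative to $mk$, in $O(\log(2nrk))$ bits.
Letters are decoded by Lemma~\ref{lem:code}, in space $O(B)$ that is reused.
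\end{proof}

\subsection{Relaxing metric formulas}\label{sec:relax}
The main result follows.

\begin{theorem}\label{th:main}
Let $\phi$ be an MTL formula with slow set $R$, let $1\le v\le k$, and let $W$ be $\var(R,v/k)$ or $\rep(R,v/k)$.
With $\lambda$ as in (\ref{eq:lambda}), put
\[
Z=rv\,(|R|+\lambda)+n\,(r+\log(2nk)).
\]
One can build, in time polynomial in $Z$, a qualitative formula of size $O(Z)$ that represents $\mods{\phi}\cap W$.
For $k=d$, the size is $O(nv(n+\lambda))$.
\end{theorem}

\paragraph{Informal presentation.}
The generator keeps $2r+1$ records around the current position.
It computes the bits of the slow subformulas from the records, and guesses the other bits.
The guide is guessed too, and is never checked directly.
Conditions (L1)--(L3) guarantee that the resulting labelling is correct.

\paragraph{Detailed construction.}
The input consists of $\phi$, as a graph of subformulas with binary constants, together with $R$, $v$, $k$, $r$, and the choice between $\var$ and $\rep$.
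The first $|P|$ cells are reserved for emissions.
The generator starts with void records for $I_{-r},\ldots,I_{-1}$ and guessed records for $I_0,\ldots,I_r$.
It also keeps a set of \emph{pending} formulas, initially all subformulas of the form $\alpha\U\beta$.

In round $m=0,1,\ldots$, it performs the following steps for each $i\in I_m$ in increasing order.
It halts if any check fails.
\begin{enumerate}
\item Guess a code, and check symbol by symbol that it describes $u(i)\cdots u(i+k)$, where $u$ is the word defined by the records. This window lies within $I_m\cup I_{m+1}$.
\item For slow $\psi$, set $\lab{\psi}{i}=1$ iff $i\Vdash\psi$. Guess $\lab{\psi}{i}$ for every other subformula.
\item Check (L1) at $i$, and the instances of (L2) that relate $i-1$ and $i$. If $i=0$, check only those for $\Y$ and $\Si$, and also check $\lab{\phi}{0}=1$.
\item Remove from the pending set the formulas that $i$ fulfils. If the set is now empty, pass through an accepting state and refill it.
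\item Emit $\{p\in P\mid\lab{p}{i}=1\}$, and discard the bits of position $i-1$.
\end{enumerate}
At the end of round $m$, it drops the record of $I_{m-r}$ and guesses one for $I_{m+r+1}$.
Positions are stored relative to $mk$, and $m$ itself is not stored.

\begin{lemma}\label{lem:correct}
The successful computations emit exactly the words of $\mods{\phi}\cap W$.
\end{lemma}
\begin{proof}
A successful computation defines a word $u$, a guide, and a labelling whose word $w$ is the emitted one.
The letters in $R$ are slow, so $w|_R=u$, and step 1 gives $w\in W$.
Step 3 gives (L1) and (L2).
The pending set is emptied infinitely often, which gives (L3).
A long subformula and its arguments are slow, and $\Vdash$ uses the ordinary clause for its top operator; this gives (L4).
By Lemma~\ref{lem:label} and $\lab{\phi}{0}=1$, the word $w$ is a model of $\phi$.

Conversely, let $w\in\mods{\phi}\cap W$ and $u=w|_R$.
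Every window of $u$ has a code.
For the record of $I_m$, guess a code of $u(mk)\cdots u((m+1)k)$ and the guide bits of Lemma~\ref{lem:exact}.
Guess correct codes in step 1 and the actual truth values in step 2.
The labelling then consists of the truth values on $w$, so it is consistent by Lemma~\ref{lem:label}.
All checks pass, (L3) makes the computation successful, and $w$ is emitted.
\end{proof}

\begin{lemma}\label{lem:space}
The generator, which does not depend on its input, uses $O(Z)$ tape cells.
\end{lemma}
\begin{proof}
Since $d\le rk$, the input has length $O(n\log(2nrk))$.
The records take $O(r(B+n))$ cells.
The pending set and the bits of two positions take $O(n)$ cells.
By Lemmas~\ref{lem:code} and~\ref{lem:eval}, steps 1 and 2 take $O(B+n\log(2nrk))$ more.
As $\log r\le r$, the total is $O(Z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Theorem~\ref{th:gen} to this generator, using Lemmas~\ref{lem:correct} and~\ref{lem:space}.
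If $k=d$, then $r\le n$ and $\log(2nk)\le\log(nv)+\lambda$, so $Z=O(nv(n+\lambda))$.
\end{proof}

\begin{example}
In Example~\ref{ex:run}, the generator holds three records.
Each lists at most $21$ runs, with a $2$-bit symbol and a $27$-bit length.
A full day of slow behavior thus takes about $600$ bits, and nothing is stored about $\mathit{req}$ and $\mathit{ack}$ beyond two positions.\exend
\end{example}

\begin{corollary}\label{cor:pspace}
Let $\phi$ and $W$ be as in Theorem~\ref{th:main}, with $k$ and the constants of $\phi$ in binary, and $v$ and $\lceil d/k\rceil$ in unary.
The following problems are PSPACE-complete:
(1) does $\phi$ have a model in $W$?
(2) given also a B\"uchi automaton $\mathcal A$ with propositional formulas as edge labels, does every word of $W$ accepted by $\mathcal A$ satisfy $\phi$?
\end{corollary}
\begin{proof}
Here $Z$ is polynomial in the input length, so (1) is in PSPACE by Theorem~\ref{th:main} and Proposition~\ref{pr:sc}.
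For (2), describe the accepting runs of $\mathcal A$ by a formula $\alpha$ of polynomial size, using a fresh letter for each state and only $\X$ and $\U$.
The set $R$ is slow for $\alpha\wedge\neg\phi$, so the complement of (2) reduces to (1).
For hardness, take $\phi$ qualitative, $R=\emptyset$, $v=k=2$, and $\mathcal A$ universal.
Then $W$ contains every word, and Proposition~\ref{pr:sc} applies.
\end{proof}

\section{The dependence on distances}\label{sec:lower}
This section shows why Theorem~\ref{th:main} cannot ignore the distances.
The first difficulty is that satisfiability depends on arithmetic relations among them.

\begin{example}\label{ex:counter}
For $b\in\{10,15\}$, consider the formula
\[
\eta_b=x_2\wedge\neg x_3\wedge\G\big((x_1\Leftrightarrow\X^5p)\wedge(x_2\Leftrightarrow\X^5x_1)\wedge(x_3\Leftrightarrow\X^bp)\big),
\]
which is in the separated-next form of \cite{FS11}.
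At position $0$, the letter $x_2$ has the value of $p$ at $10$, and $x_3$ has the value of $p$ at $b$.
Hence $\eta_{10}$ is unsatisfiable.
Letting $p$ hold at $i$ iff $\lfloor i/15\rfloor$ is even gives a model of $\eta_{15}$.
In it, each of the four letters changes once every $15$ steps, so its variability is bounded by $4/15$.

The construction of \cite[Section~5.2]{FS11} uses only the order of the distances and the gaps between consecutive ones, starting from $0$.
It replaces every gap larger than $v$ by a wildcard.
For $v=4$, the gaps $(5,5)$ of $\eta_{10}$ and $(5,10)$ of $\eta_{15}$ all become wildcards.
The two formulas thus have the same translation, which is wrong for one of them.\exend
\end{example}

Section~\ref{sec:ring} shows that slowly varying words can carry entire computations.
Sections~\ref{sec:opt} and~\ref{sec:eth} derive limits that apply to every construction.

\subsection{Ring machines}\label{sec:ring}
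A \emph{ring machine} visits $m$ counters cyclically, and may increment the current one modulo $L\ge2$.
It has a finite set $Q$ of states, an initial state $q_0$, a target state $q_*$, initial values $a_0,\ldots,a_{m-1}\in[0..L-1]$, and rules $\Delta\subseteq Q\times\{0,1\}^2\times Q\times\{0,1\}$.
A \emph{run} is an infinite sequence $(q_j,a_j,e_j)_{j\in\nat}$ that extends these initial data and satisfies
\[
\big(q_j,\ [a_j=0],\ [m\text{ divides }j],\ q_{j+1},\ e_j\big)\in\Delta,
\qquad a_{j+m}=(a_j+e_j)\bmod L,
\]
where brackets denote truth values.
The run is \emph{successful} if $q_*$ occurs in it.

Let $H=mL$, and call $[jL..(j+1)L-1]$ the $j$-th \emph{slot}.
The formula
\[
\mathrm{per}(p,b,D)=\G(\neg b\Rightarrow\G\neg b)\wedge\X^{D-1}b\wedge\X^D\neg b\wedge p\wedge\X\G(b\Rightarrow\neg p)\wedge\G(p\Leftrightarrow\X^Dp)
\]
says that $b$ holds exactly on $[0..D-1]$ and that $p$ holds exactly at the multiples of $D$.
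Put $\mathrm{Clock}=\mathrm{per}(t,b,L)\wedge\mathrm{per}(f,b',H)$.
Use the states as letters, and write $p^1$ for $p$ and $p^0$ for $\neg p$.
Let $\Phi$ be the conjunction of:
\begin{align}
&\mathrm{Clock}\wedge q_0\wedge\F q_*\wedge\textstyle\bigwedge_{j<m}\X^{jL+a_j}c\label{eq:r1}\\
&\G\big((t\Leftrightarrow\textstyle\bigvee_{q\in Q}q)\wedge\bigwedge_{q\ne q'}\neg(q\wedge q')\big)\label{eq:r2}\\
&\G\big(c\Rightarrow\X(\neg c\U t)\big)\wedge\G\big(\neg\X t\Rightarrow(h\Leftrightarrow\X h)\big)\label{eq:r3}\\
&\G\big(t\Rightarrow\textstyle\bigvee_{(q,z,z',q',e)\in\Delta}(q\wedge c^z\wedge f^{z'}\wedge\X^Lq'\wedge h^e)\big)\label{eq:r4}\\
&\G(c\wedge\neg h\Rightarrow\X^Hc)\wedge\G(c\wedge h\wedge\neg\X t\Rightarrow\X^{H+1}c)\wedge\G(c\wedge h\wedge\X t\Rightarrow\X^{H-L+1}c).\label{eq:r5}
\end{align}
This is an LTL formula of size $O(|Q|^2+m)$.
Its largest distance is $H+1$, and no $\X^a$ occurs in the scope of another.

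\begin{lemma}\label{lem:ring}
The models of $\Phi$ correspond one-to-one to the successful runs, with step $j$ encoded in slot $j$.
In every model, any $K$ consecutive positions include at most $4(K/L+2)$ changes.
\end{lemma}
\begin{proof}
By (\ref{eq:r2}), one state $q_j$ holds at position $jL$, and no state holds elsewhere in slot $j$.
By (\ref{eq:r3}), $c$ holds at most once in each slot, and $h$ has a constant value $e_j$ on slot $j$.
By (\ref{eq:r1}), $c$ holds at offset $a_j$ in slot $j$ for $j<m$.
By (\ref{eq:r5}), if $c$ holds at offset $a_j$ in slot $j$, then it holds at offset $(a_j+e_j)\bmod L$ in slot $j+m$.
Thus each slot has exactly one occurrence of $c$.
At position $jL$, the letter $c$ holds iff $a_j=0$, and $f$ holds iff $m$ divides $j$.
So (\ref{eq:r4}) says that step $j$ follows a rule.
Conversely, every successful run, written in this way, satisfies (\ref{eq:r1})--(\ref{eq:r5}).

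Within a slot, changes occur only at its first and last positions, at the occurrence of $c$, and just before that occurrence.
Finally, $K$ consecutive positions meet at most $K/L+2$ slots.
\end{proof}

\subsection{Translations that preserve models}\label{sec:opt}
\begin{theorem}\label{th:lower}
For all integers $\rho,r\ge1$ and $18\le v\le k$, there is an LTL formula $\phi$ of size $O(\rho)$, with largest distance $rk$ and reach $r$, such that every qualitative formula representing $\mods{\phi}\cap\var(P,v/k)$ has size at least
\[
\frac{rv}{18}\,\max\big(\rho,\ \log(8k/v)\big).
\]
\end{theorem}
For $n=O(\rho)$ and $\rho=O(rv)$, Theorem~\ref{th:main} gives size $O(rv(\rho+\log(2k/v)))$, because $\log(2nk)=\log(nv)+\log(2k/v)$.
The two bounds then match in all four parameters.
In particular, for $k=d$ and formulas of a sufficiently large fixed size, the worst-case size of a representation is $\Theta(v\log(2d/v))$.

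\begin{proof}
Put $L=\lceil8k/v\rceil\le9k/v$ and $m=\lfloor(rk-1)/L\rfloor$.
Then $H+1\le rk$ and
\[
m\ge rk/L-1\ge rv/9-1\ge rv/18\ge1.
\]
Each formula below has a unique model $w$ with at most four changes per slot.
Any $k$ consecutive positions then include at most $4(k/L+2)\le v/2+8\le v$ changes, so $w\in\var(P,v/k)$.
Neither formula nests distances.
Conjoining $\X^{rk}\top$ therefore makes the largest distance $rk$ and the reach $r$.

Suppose that some letter $e$ occurs in $w$, with at least $T$ changes before its first occurrence, and that $\xi$ represents $\{w\}$.
This property of $w$ is invariant under stuttering.
So $e$ occurs in every model of $\xi$, and never before position $T$.
Lemma~\ref{lem:pump} gives $|\xi|\ge\log T$.
It remains to achieve $T=L^m$ and $T=2^{\rho m}$, and to choose the formula with the larger value.

\emph{First formula.}
Take the deterministic ring machine with states $q_0$, $\mathit{carry}$, and $q_*$, and all initial values $1$.
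If it is in state $\mathit{carry}$ when $m$ divides $j$, it moves to $q_*$ and stays there, never incrementing again.
Otherwise it increments iff $m$ divides $j$ or the state is $\mathit{carry}$.
It then enters $\mathit{carry}$ if it incremented and $a_j=0$, and enters $q_0$ if not.

Read a value $a$ as the digit $(a-1)\bmod L$.
Each sweep over the counters adds one to an $m$-digit number in base $L$, initially zero.
Hence $q_*$ is reached, but only after $L^m$ sweeps, and every slot contains a change.
The last conjunct of (\ref{eq:r1}) can be replaced by $\G(b'\wedge t\Rightarrow\X c)$.
This gives a formula of constant size with $e=q_*$ and $T=L^m$.

\emph{Second formula.}
Use letters $y_1,\ldots,y_\rho$, $h_0,\ldots,h_\rho$, and $e$, each required to imply $t$ everywhere.
Conjoin $\mathrm{Clock}\wedge h_0\wedge\G(b'\Rightarrow\bigwedge_l\neg y_l)$, and require the following wherever $t$ holds, for $1\le l\le\rho$:
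\begin{gather*}
h_l\Leftrightarrow(h_{l-1}\wedge y_l),\qquad
\X^Hy_l\Leftrightarrow\neg(y_l\Leftrightarrow h_{l-1}),\\
\X^Lh_0\Leftrightarrow(h_\rho\vee\X^Lf),\qquad
e\Leftrightarrow(h_\rho\wedge\X^Lf).
\end{gather*}
The formula has size $O(\rho)$ and determines every letter at every position.
In each sweep of $m$ slots, the $y_l$ spell a binary number of $\rho m$ bits, and the $h_l$ are the carries for adding one.
The number starts at zero, and $e$ marks overflow.
So $e$ first holds in the $2^{\rho m}$-th sweep.
Each slot has exactly two changes, so at least $2(2^{\rho m}-1)\ge2^{\rho m}$ changes precede it.
\end{proof}

\subsection{Translations that preserve satisfiability}\label{sec:eth}
If only satisfiability matters, one of $\top$ and $\neg\top$ is always a correct output, and the issue is the running time.
Call a translation \emph{efficient} if its running time is polynomial in $|\phi|$, $v$, and $d$.
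This allows distances to be written in unary, as in \cite{FS11}.
Statement (a) below is the main theorem of that paper.

\begin{theorem}\label{th:equiv}
The following are equivalent.
\begin{itemize}
\item[(a)] An efficient translation maps every LTL formula $\phi$ and $v\ge1$ to a qualitative formula, of size polynomial in $|\phi|+v$, that is satisfiable iff $\phi$ has a model in $\var(P,v/d)$.
\item[(b)] For some $\varepsilon>0$, statement (a) holds with the size bound multiplied by $(\log2d)^{1-\varepsilon}$.
\item[(c)] For some $\delta>0$, every language in $\mathrm{NSPACE}(O(N))$ is decidable in deterministic time $2^{O(N^{1-\delta})}$.
\item[(d)] Statement (a) holds for all MTL formulas and slow sets $R$, over both $\var(R,v/d)$ and $\rep(R,v/d)$.
\end{itemize}
The equivalence also holds if the variability bound in (a) and (b) includes the auxiliary letters of the separated-next form, as in \cite{FS11}.
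\end{theorem}
\begin{proof}
Clearly (a) implies (b), where we may take $\varepsilon\le1$.
Also (d) implies (a).
For the reading with auxiliary letters, apply (d) to the separated-next form, which has size polynomial in $|\phi|$ and the same $d$.

\paragraph{(c) $\Rightarrow$ (d).}
If $v>d$, both classes contain all words and equal $\var(R,d/d)$, so assume $v\le d$.
Theorem~\ref{th:main} efficiently yields $\xi$ with $|\xi|\le\pi\log2d$, where $\pi=O(n^2v)$.
The formula $\xi$ can be written with $O(|\xi|\log|\xi|)$ bits.
We may take $\delta<1$ rational.
By Proposition~\ref{pr:sc} and (c), satisfiability of $\xi$ is decidable in time $2^{O(|\xi|^{1-\delta/2})}$.

If $|\xi|^{1-\delta/2}\le\log2d$, this time is polynomial in $d$; decide satisfiability and output $\top$ or $\neg\top$.
Otherwise $|\xi|\le\pi|\xi|^{1-\delta/2}$, so $|\xi|\le\pi^{2/\delta}$; output $\xi$.

\paragraph{(b) $\Rightarrow$ (c).}
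Let the output size in (b) be $O((|\phi|+v)^C(\log2d)^{1-\varepsilon})$, with $C\ge1$ an integer and $\varepsilon\le1$ rational.
Put $\delta=\varepsilon/(10C)$.
Fix a nondeterministic one-tape machine that uses $O(N)$ cells, with tape symbols $1,\ldots,\beta-1$, and take an input of length $N$.
Cut the tape into $\mu=\lceil N^\delta\rceil$ segments of $\ell=O(N^{1-\delta})$ cells each, and put $L=\beta^\ell$.

Store each segment in two stacks.
The left stack holds its cells to the left of the head, and the right stack holds the rest, in both cases with the cell nearest to the head on top.
The finite control remembers the machine state and the current segment.
A head move transfers one symbol between the two stacks of a segment, and an empty stack signals a segment boundary.

A stack is a number below $L$, written in base $\beta$ with the top as its least significant digit; the empty stack is $0$.
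Pushing is multiplication by $\beta$ followed by an addition, and popping is division with remainder.
With one scratch counter, each needs a constant number of states, uses only increments, decrements, and zero tests, and keeps all values below $L$ \cite{Min67}.
To decrement $x$ by increments modulo $L$, use a further counter $y=0$: increment $y$, and then increment both $x$ and $y$ until $y=0$.
This adds $L-1$ to $x$ and restores $y$.

The result is a program with $m=2\mu+2$ counters and $O(\mu)$ states, whose initial counter values hold the input.
A ring machine with $O(\mu^2)$ states executes it, by tracking $j\bmod m$ and idling until the required counter comes up.
On acceptance it enters $q_*$ and stays there.
By Lemma~\ref{lem:ring}, its formula $\Phi$ is satisfiable iff the input is accepted.
Moreover $|\Phi|=O(\mu^4)$ and $d=mL+1=2^{O(N^{1-\delta})}$.

Put $v=4(m+3)|\Phi|=O(\mu^5)$.
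In any model $w$ of $\Phi$, any $d$ consecutive positions include at most $4(m+3)$ changes.
A Boolean combination or an \emph{until} formula can change value at $i$ only if one of its arguments does.
Also, $\X^a\alpha$ changes at $i$ iff $\alpha$ changes at $i+a$.
Since distances are not nested, a subformula can change at $i$ only if $w$ changes at $i+a$, where $a$ is $0$ or a distance of $\Phi$.
There are at most $|\Phi|$ such values of $a$.
Thus $w$ has variability bounded by $v/d$, even when extended with a letter for every subformula.
The auxiliary letters of \cite{FS11} name subformulas, so under either reading the translation of $(\Phi,v)$ is satisfiable iff the input is accepted.

The translation takes time $2^{O(N^{1-\delta})}$.
Its output has size
\[
O(\mu^{5C}N^{1-\varepsilon})=O(N^{1-\varepsilon/2})=O(N^{1-\delta}).
\]
Proposition~\ref{pr:sc} decides its satisfiability in time $2^{O(N^{1-\delta})}$.
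Since $\delta$ does not depend on the machine, (c) follows.
\end{proof}

\begin{corollary}
Under ETH, statements (a) and (b) are false.
Refuting them without any hypothesis would prove $\mathrm{P}\ne\mathrm{PSPACE}$.
\end{corollary}
\begin{proof}
ETH implies that 3-SAT with $M$ clauses has no $2^{o(M)}$-time algorithm \cite{IPZ01}.
An instance has length $N=O(M\log M)$ and is decidable in linear space, so (c) would give such an algorithm.
If $\mathrm{P}=\mathrm{PSPACE}$, then (c) holds, because $\mathrm{NSPACE}(O(N))\subseteq\mathrm{PSPACE}$.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}
When the letters under long-range operators vary slowly, discrete-time MTL reduces to qualitative LTL with its models preserved up to stuttering.
For windows of length $d$ and formulas of fixed size, the cost drops from the distance $d$ to $v\log(2d/v)$.
This cost is necessary for preserving models.
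Under ETH, even efficient translations that preserve only satisfiability cannot reduce the factor $\log d$ to $(\log d)^{1-\varepsilon}$ while staying polynomial in $|\phi|$ and $v$.

Three questions remain open:
\begin{itemize}
\item whether the term $n\log(2nk)$ in Theorem~\ref{th:main} can be reduced when $n$ is much larger than $rv$;
\item whether the same bounds hold over dense time;
\item whether a direct encoding of records and guides, without the large constant factors of a Turing machine, gives a translation useful in practice.
\end{itemize}

\end{document}
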